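# How Many Responses Are Private for Free? A Sharp Threshold for Reinforcement Learning from Human Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model aligned on sensitive preference data is often exposed only through the responses it serves. Yet private pipelines for reinforcement learning from human feedback pay for publishing an entire reward model or policy. We determine when that payment is necessary. Consider $n$ comparisons, a reward class of metric dimension $d$ over sub-Gaussian features, KL parameter $\eta$, and a concentrated differential privacy budget $\rho$. The minimax suboptimality gap has a threshold at $n^2\rho/(\eta^2d)$ responses, up to a factor $\log^2 n$. Below it, one fixed policy is private against adaptively chosen prompts and attains the non-private rate $\eta d/n$. This holds for every such class, convex or not, even at sample sizes where no privately released policy is consistent. Above it, for classes containing a $d$-dimensional ball of constant radius, no pipeline beats a private reward model by more than logarithmic factors. For Gaussian features we find the exact threshold and transition curve. In the privacy-dominated regime, at $\tau\ge1$ times the threshold, the optimal gap is a fraction $1-(1+\log\tau)/\tau$ of the cost of release.

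## 1 Introduction

Large language models are commonly aligned by reinforcement learning from human feedback (RLHF), which fits a reward model to pairwise comparisons and uses it to tilt a reference policy (Ouyang et al., 2022). Each comparison contains a user's prompt, two responses and a judgment, and any of these may be sensitive. Differential privacy (DP; Dwork et al., 2006) for the whole tuple protects all of them.

Cho and Sun (2026) ask at which stage of this pipeline privacy should be imposed. They propose a decoupled design that privatizes the reward model and obtains the policy by post-processing. Their lower bound compares this design with other ways of releasing a policy.

A deployed model, however, often releases neither its reward nor its policy. Users see sampled responses, and the KL-regularized policy is random by design. That randomness already hides something about the data. The right place for privacy should therefore depend on the number $T$ of responses served.

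In this work, we solve the minimax problem over all private pipelines as a function of $T$. Under $\rho$-zero-concentrated DP (zCDP), the answer changes at

$$T_\star=\frac{n^2\rho}{\eta^2 d}.$$

Before $T_\star$, privacy should be imposed on the responses, and it costs nothing in rate. After $T_\star$, it should be imposed on the reward model, and the full price of release is unavoidable.

### 1.1 Our Contributions

- **Methodology.** We construct a reward estimator with squared error $O(d/n)$ whose value at every prompt and response changes by $O(\sqrt d\log n/n)$ when any record is replaced. The usual stability bound for a linear head is of order $d/n$. The improvement multiplies the number of free responses by $d/\log^2n$. It applies to nonconvex classes, including sparse and low-rank rewards, and does not use the prompt distribution.

- **Theory.** We prove a matching lower bound for arbitrary interactive pipelines. It holds for every sub-Gaussian design, even if only the labels are protected. We also show that, for every reward class, any long-running pipeline can be converted into a decoupled one of comparable accuracy.

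- **Exact transition.** For Gaussian features we determine the minimax gap with its leading constant across the transition.

### 1.2 Related Work

**Private alignment.** Cho and Sun (2026) study tuple-level privacy for a released policy, and Wu et al. (2025) study locally private labels. Zhang et al. (2025) observed that sampling from a KL-regularized policy is an exponential mechanism (McSherry and Talwar, 2007). Jain et al. (2026) use this for private best-of-$N$ selection, taking the sensitivity of the reward model as given. Our privacy proof starts from the same observation. The new questions are how small the sensitivity of an optimally accurate reward can be, and whether any other mechanism does better. The release rate $d/n+d^2/(n\varepsilon)^2$ is known for parameter estimation in generalized linear models (Cai et al., 2023). We rederive it only as a benchmark.

**Private prediction and sampling.** Dwork and Feldman (2018) introduced private prediction. See Dagan and Feldman (2020) and Yan (2026) for classification, and van der Maaten and Hannun (2020) for an empirical comparison with private training. Private sampling (Raskhodnikova et al., 2021; Ghazi et al., 2023) lets sampling noise replace privacy noise. Cheu and Nayak (2024) and Zare Moayedi et al. (2026) extend it to many samples. That literature has no adversarial prompts, and it evaluates the output law after averaging over the training data, whereas the RLHF gap is evaluated given the data. Proposition 10 adapts Cheu and Nayak's idea of learning from a sampler's outputs.

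**Techniques.** Our base learner is a form of $Q$-aggregation (Dai et al., 2012). Lemma 3 is a variant of the sensitivity preprocessing of Cummings and Durfee (2020) and Linder et al. (2025). The main new ingredient is Lemma 5, which bounds the effect of deleting any set of records. The lower bounds combine the van Trees identity (Gill and Levit, 1995) with the score attack of Cai et al. (2023). Chakraborty et al. (2026) study stability–accuracy trade-offs for means and nonparametric regression.

### 1.3 Paper organization and notation

Section 2 defines the problem, Section 3 gives the method, Section 4 states the results, and Section 5 discusses their limits. Short proofs appear in the main text and the rest in the Supplementary Materials.

We write $\|\cdot\|$ for the Euclidean or operator norm and $\sigma(t)=(1+e^{-t})^{-1}$. A random vector $X$ is $\nu$-sub-Gaussian if $\mathbb E\exp(\langle v,X\rangle^2/\nu^2)\le2$ for all unit $v$. Positive constants $c,C$ may change between lines and depend only on $K,R,\bar\eta$ from Section 4.

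## 2 Preliminaries

### 2.1 Reinforcement Learning from Human Feedback

Let $d_0$ be the prompt distribution and $\pi_0$ a public reference policy. Rewards have the form $r_\theta(x,a)=\langle\theta,\phi(x,a)\rangle$, with public features $\phi(x,a)\in\mathbb R^p$ and $\theta\in\Theta$. Adding a function of $x$ to a reward changes neither preferences nor policies, so we take $\mathbb E_{a\sim\pi_0(\cdot|x)}\phi(x,a)=0$.

The data are $\mathcal D=\{(x_i,a_i^1,a_i^2,y_i)\}_{i=1}^n$ with $y_i\in\{\pm1\}$. Put

$$u_i=\phi(x_i,a_i^1)-\phi(x_i,a_i^2),\qquad \ell_i(\theta)=-\log\sigma(y_i\langle\theta,u_i\rangle).$$

A reward $r$ induces the policy $\pi_r(a|x)=\pi_0(a|x)e^{\eta r(x,a)}/Z_r(x)$, and we write $\pi_\theta=\pi_{r_\theta}$. For the true parameter $\theta^*$, the policy $\pi_{\theta^*}$ maximizes the expected reward minus $\eta^{-1}\mathrm{KL}(\pi\|\pi_0)$. The suboptimality gap for this objective is

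$$\Delta_\eta(\pi)=\eta^{-1}\,\mathbb E_{x\sim d_0}\mathrm{KL}\big(\pi(\cdot|x)\,\|\,\pi_{\theta^*}(\cdot|x)\big).$$

**Definition 1 (Service).** A service with horizon $T$ is a randomized algorithm that holds $\mathcal D$, receives new prompts $X_1,\dots,X_T$ one at a time, and answers each with a response $A_t$. Its policy $\pi_t(\cdot|x)$ is the law of $A_t$ given $\mathcal D$, the earlier prompts and responses, and $X_t=x$. With prompts drawn independently from $d_0$, its gap is

$$G_T(\theta^*)=\frac1T\sum_{t=1}^T\mathbb E\,\Delta_\eta(\pi_t).$$

Let $P_{\mathcal D}$ be the law of the transcript $(X_t,A_t)_{t\le T}$ given $\mathcal D$, and let $Q_\theta=(d_0\otimes\pi_\theta)^{\otimes T}$. The chain rule gives

$$\eta T\,G_T(\theta^*)=\mathbb E\,\mathrm{KL}(P_{\mathcal D}\|Q_{\theta^*}).\tag{1}$$

A pipeline that releases a policy $\hat\pi$ gives a service of every horizon, with $G_T\le\mathbb E\Delta_\eta(\hat\pi)$ by convexity. Services therefore include private reward modeling, private policy optimization, and inference-time mechanisms with arbitrary memory.

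### 2.2 Differential Privacy

Two datasets are adjacent if they differ in one tuple.

**Definition 2 (Private service).** A service is $\rho$-zCDP if, for every adjacent pair and every adversary choosing each prompt from the earlier transcript, the two transcript laws have Rényi divergence $D_\alpha\le\alpha\rho$ for all $\alpha>1$. An $(\varepsilon,\delta)$-DP service is defined analogously.

We use three facts from Bun and Steinke (2016):

- Two laws whose log-likelihood ratio is bounded by $\varepsilon$ in absolute value satisfy $D_\alpha\le\alpha\varepsilon^2/2$.
- The parameter $\rho$ adds under adaptive composition.
- $\rho$-zCDP implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP.

The minimax gap is $\mathcal G_T=\inf\sup_{\theta^*\in\Theta}G_T(\theta^*)$, where the infimum is over $\rho$-zCDP services.

## 3 Proposed Method

### 3.1 Motivation: Challenges in Serving a Secret Reward Model

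The sensitivity of a reward estimator is the largest change in $\hat r(x,a)$ over all $(x,a)$ and all adjacent datasets. Sensitivity $\gamma$ permits about $\rho/(\eta\gamma)^2$ responses from $\pi_{\hat r}$ with no added noise.

For isotropic features in $\mathbb R^d$, one record moves the maximum likelihood estimator by about $\sqrt d/n$. A typical prompt sees a reward change of the same size. A prompt aligned with that record sees a change of $d/n$, and an adversary can repeat it. When $\Theta$ is nonconvex, the estimator may also jump between distant near-maximizers.

We remove the jumps by aggregation. We then use a reward that is nonlinear in $\phi$, so that the worst prompt behaves like a typical one.

### 3.2 Proposed Framework: Stabilized Reward-Based Alignment

For a probability vector $w$ on a finite set $\mathcal N\subseteq\Theta$, let $\bar\theta_w=\mathbb E_w\theta$ and $\mathrm{Var}_w=\mathbb E_w\|\theta-\bar\theta_w\|^2$.

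> **Algorithm 1: Stabilized Reward-Based Alignment**
>
> **Input:** $\mathcal D$, a finite set $\mathcal N\subseteq\Theta$, and $\lambda,\gamma,B>0$.
>
> **Step 1: Aggregation.** For each $J\subseteq[n]$, put $L_J=\sum_{i\notin J}\ell_i$. Let $w_J$ minimize
> $$F_J(w)=\mathbb E_wL_J(\theta)-\lambda n\,\mathrm{Var}_w+\mathbb E_w\log w(\theta),$$
> and set $\theta_J=\bar\theta_{w_J}$.
>
> **Step 2: Stabilization.** Let $\tilde r(x,a)$ be the following quantity, clipped to $[-B,B]$:
> $$\min_{I\subseteq[n]}\ \max_{J\supseteq I}\ \big\{\langle\phi(x,a),\theta_J\rangle-\gamma|J|+2\gamma|I|\big\}.$$
>
> **Step 3: Serving.** Keep $\tilde r$ secret, and answer each prompt $x$ with a fresh draw from $\pi_{\tilde r}(\cdot|x)$.

Since $-\mathrm{Var}_w=\|\bar\theta_w\|^2-\mathbb E_w\|\theta\|^2$, the function $F_J$ is strictly convex. Its minimizer has full support because of the entropy term.

**Lemma 3 (Stabilization).** *For each $J\subseteq[n]$, let $f_J$ be a real function of the records outside $J$. Put $\tilde f=\min_I\max_{J\supseteq I}\{f_J-\gamma|J|+2\gamma|I|\}$. Then $\tilde f$ changes by at most $2\gamma$ between adjacent datasets. Moreover, if $|f_J-v|\le b+\gamma|J|$ for all $J$, then $|\tilde f-v|\le b$.*

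*Proof.* Let $\mathcal D,\mathcal D'$ differ in record $j$, and let $I$ be optimal for $\mathcal D$. Use $I\cup\{j\}$ for $\mathcal D'$. The maximum is then over a subfamily of sets on which the two datasets give the same $f_J$, and the last term grows by at most $2\gamma$. Symmetry gives the first claim. For the second, $I=\emptyset$ gives $\tilde f\le v+b$. Taking $J=I$ gives $\tilde f\ge\min_I(f_I+\gamma|I|)\ge v-b$. ∎

**Proposition 4 (Privacy of the framework).** *For arbitrary data and prompts, each response of Algorithm 1 is $4\eta\gamma$-DP, and $T$ responses are $8T\eta^2\gamma^2$-zCDP.*

*Proof.* By Lemma 3, both $\eta\tilde r(x,a)$ and $\log Z_{\tilde r}(x)$ change by at most $2\eta\gamma$. Now apply composition. ∎

## 4 Theoretical Analysis

**Assumption 1 (Preference data).** The records are i.i.d., with $x_i\sim d_0$, two independent responses from $\pi_0(\cdot|x_i)$, and $\mathbb P(y_i=1\mid x_i,a_i^1,a_i^2)=\sigma(\langle\theta^*,u_i\rangle)$. Here $\theta^*\in\Theta\subseteq\{\|\theta\|\le R\}$ and $0<\eta\le\bar\eta$.

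**Assumption 2 (Sub-Gaussian features).** Under $d_0\otimes\pi_0$, the vector $\phi(x,a)$ is $K$-sub-Gaussian and $\mathbb E\,\phi\phi^\top\succeq I$.

**Assumption 3 (Metric dimension).** We have $n\ge3$ and $\log n\le d\le n$. With $s=\sqrt{d/n}$, there is a finite $s$-net $\mathcal N\subseteq\Theta$ such that, for every $\theta\in\Theta$ and $t\ge1$, at most $(3t)^d$ of its points lie within distance $ts$ of $\theta$.

Assumption 1 is the data model of Cho and Sun (2026). Assumption 2 replaces their boundedness, non-degeneracy and coverage conditions. It allows finite or infinite response sets.

Assumption 3 places no restriction on the shape of $\Theta$ or on $p$. Provided $\log n\le d\le n$, it holds for:

- a ball in $\mathbb R^d$;
- a finite class with $\log|\Theta|\le d$;
- $k$-sparse vectors, with $d\asymp k\log(ep/k)$;
- $q\times q$ matrices of rank at most $k$, with $d\asymp kq$.

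### 4.1 Upper Bound on the Suboptimality Gap

**Lemma 5 (Effect of deleting records).** *Under Assumptions 1–3 there are constants $\lambda,c_0,C$ such that, with probability at least $1-Cn^{-10}$, the following hold for every $J\subseteq[n]$, where $k=|J|$.*

*(i) $\mathbb E_{w_J}\|\theta-\theta^*\|^2\le C(d/n+k^2\log n/n^2)$.*

*(ii) If $k\le k_0:=c_0\sqrt{nd/\log n}$, then*
$$\mathrm{KL}(w_J\|w_\emptyset)+n\|\theta_J-\theta_\emptyset\|^2\le\frac{Ck(d+k)\log n}{n}.$$

**Theorem 6 (Upper bounds).** *Suppose Assumptions 1–3 hold.*

*(a) Run Algorithm 1 with $\lambda$ from Lemma 5, $\gamma=C\sqrt d\log n/n$ and $B=KR\sqrt{10\log n}$. Then*
$$\mathbb E\,\Delta_\eta(\pi_{\tilde r})\le C\,\frac{\eta d}{n},$$
*and the service is $\rho$-zCDP for every $T\le cT_\star/\log^2n$.*

*(b) For every $\varepsilon>0$ there is an $\varepsilon$-DP estimator $\tilde\theta\in\Theta$ with*
$$\mathbb E\,\Delta_\eta(\pi_{\tilde\theta})\le C\eta\min\Big\{1,\ \frac dn+\frac{d^2\log^3n}{n^2\varepsilon^2}\Big\}.$$

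**Proof sketch.** Ignore logarithms. For $k\le d$, Lemma 5 says that deleting any $k$ records moves the estimate by $\sqrt{kd}/n$. There are at most $n^k$ such moves, so a fresh feature vector magnifies none of them by more than $\sqrt k$. The product is $k\sqrt d/n$. This is linear in $k$, as Lemma 3 requires. Larger deletions are handled by a change of measure. Part (b) converts robustness to privacy, in the manner of Asi et al. (2023). □

Algorithm 1 takes exponential time. For a dense linear head and few candidate responses, convex optimization reaches the same horizon once $T_\star$ exceeds $d$ by a logarithmic factor.

**Proposition 7 (An efficient service).** *Suppose Assumptions 1–3 hold, $\Theta$ is the ball of radius $R$ in $\mathbb R^d$, and each $\pi_0(\cdot|x)$ is uniform on at most $N_0$ responses. If $T+d\le cT_\star/(N_0\log^2n)$, there is a $\rho$-zCDP service with $G_T\le C\eta d/n$. It solves $O(\log n)$ strongly convex programs in training and computes one operator norm per prompt.*

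### 4.2 Minimax Lower Bound on the Suboptimality Gap

**Theorem 8 (Lower bound for every service).** *Suppose Assumptions 1–2 hold, and $\Theta$ contains a ball of radius $R_0$ in an affine subspace of dimension $m$, where $1\le m\le n$. Every service has $\sup_{\theta^*}G_T\ge c\eta\min\{R_0^2,m/n\}$. If the service is $\rho$-zCDP and $T\ge Cn^2\rho/(\eta^2m)$, then*

$$\sup_{\theta^*\in\Theta}G_T(\theta^*)\ge c\eta\min\Big\{R_0^2,\ \frac mn+\frac{m^2}{n^2\rho}\Big\}.$$

*The same holds for $(\varepsilon,\delta)$-DP services with $\varepsilon\le1$, with $\rho$ replaced by $\varepsilon^2+4\delta$.*

The proof uses privacy only for label changes and only against i.i.d. prompts. The service may know $d_0$.

**Proof sketch.** The average feature of the served responses must track $\theta^*$, so it must correlate with the labels. Privacy permits this only if that average is noisy. An accurate service can take variance $O(1/T)$ per coordinate from sampling, and any further variance counts toward its gap. □

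The sensitivity in Theorem 6(a) is thus optimal up to $\log n$. Indeed, take $T=1$ in Theorem 8. On the $d$-dimensional ball, every reward estimator with sensitivity at most $c\sqrt d/n$ has worst-case gap at least $c\eta$.

### 4.3 Rate-optimality

**Corollary 9 (Threshold).** *Suppose Assumptions 1–3 hold and $\Theta$ contains a ball of constant radius and dimension $\Omega(d)$. Then*

$$\mathcal G_T\asymp\frac{\eta d}n\quad\text{if }T\le\frac{cT_\star}{\log^2n},\qquad\quad \mathcal G_T=\widetilde\Theta\Big(\eta\min\Big\{1,\frac dn+\frac{d^2}{n^2\rho}\Big\}\Big)\quad\text{if }T\ge CT_\star.$$

*Here $\widetilde\Theta$ hides a factor of at most $\log^3n$, and constants also depend on those in the hypothesis. Releasing a private reward model attains the second rate.*

*Proof.* Combine Theorems 6 and 8, with $\varepsilon=\sqrt{2\rho}$ in Theorem 6(b). ∎

This covers dense and low-rank rewards. Sparse rewards follow with $m=k$, up to further factors of $\log p$. Suppressing logarithms, we obtain the following phase diagram.

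| Regime | Sample size | Gap for $T\lesssim T_\star$ | Gap for $T\gtrsim T_\star$, or for release |
|---|---|---|---|
| Privacy-negligible | $n\gtrsim d/\rho$ | $\eta d/n$ | $\eta d/n$ |
| Privacy-dominated | $d/\sqrt\rho\lesssim n\lesssim d/\rho$ | $\eta d/n$ | $\eta d^2/(n^2\rho)$ |
| Pre-asymptotic | $d\le n\lesssim d/\sqrt\rho$ | $\eta d/n$ | $\eta$ |

The two columns separate under strong privacy, when $\rho\ll d/n$. In the last row, a released policy is of the same order of quality as $\pi_0$, while a short service is as accurate as non-private RLHF.

Cho and Sun (2026) state a privacy term $d/(n\varepsilon)^2$. It suppresses powers of $L^2/\lambda_{\min}$, where $L$ bounds the feature norm and $\lambda_{\min}$ is the smallest eigenvalue of $\mathbb E\,uu^\top$. Taking traces shows that this ratio is at least $d/4$, so their bound is consistent with ours.

The optimality of decoupling at long horizons does not require $\Theta$ to contain a ball.

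**Proposition 10 (Decoupling any service).** *Suppose Assumptions 1–3 hold and $d_0$ is known. Every $\rho$-zCDP service yields a $\rho$-zCDP estimator $\hat\theta\in\Theta$ such that, for all $\theta^*\in\Theta$,*

$$\mathbb E\,\Delta_\eta(\pi_{\hat\theta})\le C\Big(G_T(\theta^*)+\frac{\eta d}n+\frac{d\log n}{\eta T}\Big).$$

### 4.4 The Exact Transition

In the *Gaussian model*, $\Theta$ is the sphere of radius $R$ in $\mathbb R^d$, and $\phi(x,a)\sim N(0,I_d)$ under $\pi_0(\cdot|x)$ for every $x$. With $Z\sim N(0,1)$, define

$$\kappa=\mathbb E\,\sigma'(\sqrt2RZ),\qquad T_c=4\kappa^2T_\star,\qquad \psi(\tau)=(\tau-1-\log\tau)\mathbf 1\{\tau\ge1\},$$

$$\mathsf G(\tau)=\min_{0\le\alpha\le1}\Big\{\frac{\eta R^2}2(1-\alpha)^2+\frac d{2\eta T}\,\psi(\alpha^2\tau)\Big\}.$$

**Theorem 11 (Exact transition).** *In the Gaussian model, fix $R$ and let $d\to\infty$, $n/d\to\infty$ and $\rho\to0$, with $\eta$ and $T$ arbitrary. Then*

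$$\mathsf G\big((1-o(1))T/T_c\big)\ \le\ \mathcal G_T\ \le\ \mathsf G\big((1+o(1))T/T_c\big)+O(\eta d/n).$$

*If also $d/\sqrt\rho\ll n\ll d/\rho$ and $T/T_c\to\tau\in[0,\infty]$, then*

$$\frac{\mathcal G_T}{\eta d^2/(8\kappa^2n^2\rho)}\ \longrightarrow\ \Phi(\tau):=\begin{cases}0,&\tau\le1,\\[2pt] 1-\dfrac{1+\log\tau}{\tau},&\tau>1,\end{cases}$$

*where $\Phi(\infty)=1$.*

The optimal service is simple. It perturbs a linear estimate by just the Gaussian noise that sampling does not supply, and keeps the result secret. For large $T$ it becomes the decoupled pipeline with the Gaussian mechanism. That pipeline is therefore optimal in its leading constant at long horizons in this regime.

## 5 Discussion and Conclusion

The best place for privacy in RLHF depends on the length of the deployment. A single rule is near-optimal on both sides of the threshold without knowing $T$: spend half the budget serving from Algorithm 1, then switch to a reward model released with the other half.

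The results have four limits. Outside the Gaussian model, the threshold is located only to within $\log^2n$. The constants can grow exponentially in $K$, $R$ and $\bar\eta$. One-hot and other spiky designs do not satisfy Assumption 2 with a constant $K$. Finally, we give efficient services only in Proposition 7 and Theorem 11. We leave open whether sensitivity $\widetilde O(\sqrt d/n)$ at every prompt can be attained in polynomial time for general designs.

# Supplementary Materials

## A Proofs

Throughout, $\Lambda=\log n$ and $h(\theta)=\|\theta-\theta^*\|$. We fix $\theta_0\in\mathcal N$ with $h(\theta_0)\le s$. Assumption 3 gives $\log|\mathcal N|\le Cd\Lambda$. The score of record $i$ is

$$g_i=-\nabla\ell_i(\theta^*)=(\mathbf 1\{y_i=1\}-p_i)u_i,\qquad p_i=\sigma(\langle\theta^*,u_i\rangle).$$

It is centered and $C$-sub-Gaussian. We also write $\bar z=T^{-1}\sum_t\phi(X_t,A_t)$ and $\mu(\theta)=\mathbb E_{d_0\otimes\pi_\theta}\phi$. Facts (F1)–(F5) and Lemma 12 are in Section B.

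### A.1 Proof of Lemma 5

**Step 1. Uniform control of the loss.** Fix $\theta\in\mathcal N$ and let $Y_i=\ell_i(\theta)-\ell_i(\theta^*)$. Since $|Y_i|\le|\langle u_i,\theta-\theta^*\rangle|$, it is $Ch$-sub-Gaussian. Taylor's theorem and Lemma 12(b) give $c_1h^2\le\mathbb EY_i\le Ch^2$ for a constant $c_1>0$.

Put $\omega(\theta)=12d\log(3+3h/s)$. Splitting $\mathcal N$ into the shells $j-1\le h/s<j$ gives

$$\sum_{\theta\in\mathcal N}e^{-\omega(\theta)}\le\sum_{j\ge1}(3j)^{-11d}\le n^{-10}.$$

By (F2) and a union bound, with probability at least $1-Cn^{-10}$, for all $\theta\in\mathcal N$ and all $J$,

$$\Big|\sum_{i\le n}(Y_i-\mathbb EY_i)\Big|\le Ch\sqrt{n\omega},\qquad\Big|\sum_{i\in J}(Y_i-\mathbb EY_i)\Big|\le Ch\sqrt{k(\omega+2k\Lambda)}.$$

Also $k\,\mathbb EY_1\le Ckh$, because $h\le2R$. Hence $L_J(\theta)-L_J(\theta^*)$ is within $Ch(\sqrt{n\omega}+k\sqrt\Lambda)$ of $n\mathbb EY_1$.

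Now $h\sqrt{n\omega}\le Cd(h/s)\sqrt{1+h/s}$, while $nh^2=d(h/s)^2$. By Young's inequality the deviation is at most $c_1nh^2/2+Cd_k$, where $d_k=d+k^2\Lambda/n$. With $\lambda=c_1/16$,

$$8\lambda nh^2-Cd_k\le L_J(\theta)-L_J(\theta^*)\le Cnh^2+Cd_k.\tag{2}$$

**Step 2. Concentration of the weights.** Work on the event (2). The same shells give

$$\sum_{\theta\in\mathcal N} e^{-\lambda nh^2}\le\Big(\sum_{j\ge1}3j\,e^{-\lambda(j-1)^2}\Big)^d\le e^{Cd}.$$

Thus $\mathbb E_w[\log w+\lambda nh^2]\ge-Cd$ for every $w$. Combine this with $F_J(w_J)\le F_J(\delta_{\theta_0})=L_J(\theta_0)$, with $\mathrm{Var}_w\le\mathbb E_wh^2$, and with (2). The result is $6\lambda n\,\mathbb E_{w_J}h^2\le Cd_k$, which is (i).

The first-order condition for $w_J$ is

$$w_J(\theta)\propto\exp\big(-L_J(\theta)+\lambda n\|\theta-\theta_J\|^2\big).$$

We have $\|\theta-\theta_J\|^2\le2h(\theta)^2+2h(\theta_J)^2$, and $nh(\theta_J)^2\le Cd_k$ by (i). Therefore

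$$w_J(\theta)\le \frac{w_J(\theta)}{w_J(\theta_0)}\le\exp(-6\lambda nh^2+Cd_k).$$

If $k\le\sqrt{nd/\Lambda}$, then $d_k\le2d$, and so

$$\log\mathbb E_{w_J}e^{\lambda nh^2}\le Cd.\tag{3}$$

**Step 3. A basic inequality.** Every $F_J$ has the same Bregman divergence,

$$\mathcal B(w',w)=\mathrm{KL}(w'\|w)+\lambda n\|\bar\theta_{w'}-\bar\theta_w\|^2.$$

Since $w_J$ is an interior minimizer, $F_J(w')-F_J(w_J)=\mathcal B(w',w_J)$.

Write $\ell_i(\theta)=\ell_i(\theta^*)-\langle g_i,\theta-\theta^*\rangle+q_i(\theta)$, where $0\le q_i\le\langle u_i,\theta-\theta^*\rangle^2/8$. Adding the Bregman identities for $J$ and $\emptyset$ gives

$$\mathcal B(w_\emptyset,w_J)+\mathcal B(w_J,w_\emptyset)=(\mathbb E_{w_J}-\mathbb E_{w_\emptyset})\sum_{i\in J}\ell_i\le\langle g,\theta_\emptyset-\theta_J\rangle+q,\tag{4}$$

where $g=\sum_{i\in J}g_i$ and $q=\sum_{i\in J}\mathbb E_{w_J}q_i$.

**Step 4. Bounding the right side.** Fix $J$ with $1\le k\le k_0$, where $c_0\le1$ is chosen below. Condition on the records outside $J$. They determine $w_J$, and we suppose that (3) holds. The records in $J$ remain independent, so $g$ is $C\sqrt k$-sub-Gaussian. Put $t=12k\Lambda$.

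By (3), $\mathbb E_{w_J}h^2\le Cs^2$. Jensen's inequality then gives $\mathbb E\exp(\mathbb E_{w_J}q_i/(Cs^2))\le2$ for $i\in J$. Hence $q\le Cs^2t$ with probability at least $1-e^{-t}$.

For $b>0$, let $\mathcal K_b=\{\bar\theta_w-\theta_J:\mathcal B(w,w_J)\le b^2\}$. This set contains $0$ and has radius at most $Cb/\sqrt n$. Let $W_b$ be its Gaussian width. Apply (F1) to $\beta\langle Z,\theta-\theta^*\rangle$, with $Z$ a standard Gaussian vector, and average over $Z$. For $0<\beta\le\sqrt{2\lambda n}$, Jensen's inequality and (3) give

$$\beta W_b\le b^2+\log\mathbb E_{w_J}e^{\beta^2h^2/2}\le b^2+C\beta^2s^2.$$

Taking $\beta=\min\{b/s,\sqrt{2\lambda n}\}$ yields $W_b\le C(bs+b^2/\sqrt n)$. By (F4), with probability at least $1-e^{-t}$,

$$\sup_{v\in\mathcal K_b}\langle g,v\rangle\le C\sqrt k\,\big(bs+b^2/\sqrt n+b\sqrt{t/n}\big).$$

Choose $b^2=C_1k(d+k)\Lambda/n$. Since $k\le c_0n$, the right side is at most $Cb^2(C_1^{-1/2}+c_0^{1/2})$. Also $q\le Cb^2/C_1$. For large $C_1$ and small $c_0$ we obtain

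$$\sup_{v\in\mathcal K_b}\langle g,v\rangle\le b^2/2,\qquad q\le b^2/4.\tag{5}$$

**Step 5. Conclusion.** Let $b_1=\mathcal B(w_\emptyset,w_J)$, and suppose $b_1>b^2$. By convexity, $w=w_J+(b^2/b_1)(w_\emptyset-w_J)$ satisfies $\mathcal B(w,w_J)\le b^2$. Then (5) gives $\langle g,\theta_\emptyset-\theta_J\rangle\le b_1/2$. By (4), $b_1\le b_1/2+b^2/4$, a contradiction.

So $\theta_\emptyset-\theta_J\in\mathcal K_b$, and (4) and (5) give $\mathcal B(w_J,w_\emptyset)\le b^2$. This is (ii).

The probability that (3) holds and (5) fails for some such $J$ is at most $\sum_{k\ge1}2n^kn^{-12k}\le Cn^{-11}$. On the event (2), inequality (3) holds for all of them. ∎

### A.2 Proof of Theorem 6

The privacy claim in (a) follows from Proposition 4.

**Step 1. A change of measure.** Draw $(x,a)\sim d_0\otimes\pi_0$ independently of $\mathcal D$, and put $z=\phi(x,a)$. Let $\nu$ be the equal mixture of $w_\emptyset$ and the uniform law on $\mathcal N$. With the convention $0/0=0$, define $\xi\ge0$ by

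$$\xi^2=\log\mathbb E_\nu\exp\Big(\frac{\langle z,\theta-\theta^*\rangle^2}{K^2h(\theta)^2}\Big).$$

Assumption 2 gives $\mathbb Ee^{\xi^2}\le2$. By Cauchy–Schwarz and (F1), for every $J$,

$$|\langle z,\theta_J-\theta^*\rangle|\le K(\mathbb E_{w_J}h^2)^{1/2}\big(\xi^2+\log2+\min\{\mathrm{KL}(w_J\|w_\emptyset),\log|\mathcal N|\}\big)^{1/2}.\tag{6}$$

Let $\mathcal E$ be the event that the conclusions of Lemma 5 hold, $\xi^2\le10\Lambda$, $|\langle z,\theta^*\rangle|\le B$, and

$$|\langle z,\theta_J-\theta_\emptyset\rangle|\le K\sqrt{12|J|\Lambda}\,\|\theta_J-\theta_\emptyset\|\quad\text{for all }J.\tag{7}$$

A union bound gives $\mathbb P(\mathcal E^c)\le Cn^{-10}$.

**Step 2. Deletions have a linear effect.** We claim that on $\mathcal E$, for every $J$,

$$|\langle z,\theta_J-\theta^*\rangle|\le Cs(1+\xi)+Ck\sqrt d\,\Lambda/n.\tag{8}$$

- For $k=0$, this is (6) with Lemma 5(i).
- For $1\le k\le\min\{d,k_0\}$, add (7) to the case $k=0$. Lemma 5(ii) gives $\|\theta_J-\theta_\emptyset\|\le C\sqrt{kd\Lambda}/n$.
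- For $d<k\le k_0$, Lemma 5 gives $\mathbb E_{w_J}h^2\le Cs^2$ and $\mathrm{KL}(w_J\|w_\emptyset)\le Ck^2\Lambda/n$. Insert these in (6).
- For $k>k_0$, Lemma 5(i) gives $\mathbb E_{w_J}h^2\le Ck^2\Lambda/n^2$. The last factor in (6) is at most $C\sqrt{d\Lambda}$.

**Step 3. From the reward to the gap.** Choose the constant in $\gamma$ to match (8), and put $f=\tilde r(x,a)-r_{\theta^*}(x,a)$. On $\mathcal E$ clipping cannot increase the error, so Lemma 3 gives $|f|\le Cs(1+\xi)$. In all cases $|f|\le B+|\langle z,\theta^*\rangle|$. Applying Cauchy–Schwarz on $\mathcal E^c$,

$$\mathbb Ef^4\le Cs^4+Cn^{-5}\Lambda^2\le Cs^4,\qquad\mathbb Ee^{6\eta|f|}\le C+Cn^{-5}e^{6\bar\eta B}\le C.$$

Lemma 12(c) proves (a).

**Step 4. Releasing a reward model.** For $\vartheta\in\mathcal N$, apply Lemma 3 to $f_J=\|\theta_J-\vartheta\|$ with $\gamma'=C\sqrt\Lambda/n$. Call the result $\tilde f(\vartheta)$. It has sensitivity at most $2\gamma'$. On the event of Lemma 5, $|\tilde f(\vartheta)-h(\vartheta)|\le Cs$ for every $\vartheta$.

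Draw $\tilde\theta\in\mathcal N$ with probability proportional to $\exp(-\varepsilon\tilde f(\vartheta)/(4\gamma'))$. This is $\varepsilon$-DP. On the same event, with probability at least $1-e^{-t}$,

$$h(\tilde\theta)\le Cs+4\gamma'(\log|\mathcal N|+t)/\varepsilon.$$

Also $h(\tilde\theta)\le2R$ always. Integrate over $t$ and use $\Delta_\eta(\pi_\theta)\le C\eta h(\theta)^2$ from Lemma 12(c). This proves (b). ∎

### A.3 Proof of Proposition 7

**Step 1. The service.** Discard records with $\|u_i\|>C\sqrt d$, and let $L$ be the total loss of the rest. Starting from $\theta^{(0)}=0$, run $\lceil C\Lambda\rceil$ steps of

$$\theta^{(j+1)}=\arg\min_{\theta\in\Theta}\big\{L(\theta)/n+\tfrac12\|\theta-\theta^{(j)}\|^2\big\},$$

and call the result $\hat\theta$. Put $\Sigma_t=\mathbb E_{a\sim\pi_0(\cdot|X_t)}\phi\phi^\top$. Answer $X_t$ from $\pi_{\hat\theta}$ if $\|\sum_{j\le t}\Sigma_j\|\le C(T+d)$, and from $\pi_0$ otherwise.

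**Step 2. Privacy.** Proximal maps are non-expansive. Replacing a record changes each objective by a $C\sqrt d/n$-Lipschitz function. So the outputs on adjacent datasets differ by a vector $v$ with $\|v\|\le C\sqrt d\Lambda/n$.

The log-likelihood ratio $\zeta_t$ of round $t$ satisfies $|\zeta_t|\le\varepsilon_t$. Here $\varepsilon_t=2\eta(N_0v^\top\Sigma_tv)^{1/2}$ if the test passes, and $\varepsilon_t=0$ otherwise. On every path,

$$\tfrac12\sum_t\varepsilon_t^2\le C\eta^2N_0(T+d)\|v\|^2\le\rho.$$

Each $\varepsilon_t$ is fixed before $A_t$ is drawn. Thus $\exp\sum_{j\le t}\big(\alpha\zeta_j-\alpha(\alpha-1)\varepsilon_j^2/2\big)$ is a supermartingale under the second dataset, as in Feldman and Zrnic (2021). This gives $D_\alpha\le\alpha\rho$.

**Step 3. Accuracy.** By (F2), (F3) and $d\ge\Lambda$, the following hold with probability at least $1-Cn^{-10}$: no record is discarded, every test passes, (2) holds, $\|\sum_iu_iu_i^\top\|\le Cn$, and $\|\nabla L(\theta^*)\|\le Cns$.

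On this event $\|\nabla L(\theta)\|\le Cn(s+h)$ throughout $\Theta$. Moving to a nearest net point therefore changes $L$ by at most $Cns(s+h)$. So (2) gives $L(\theta)-L(\theta^*)\ge cnh^2-Cd$ on all of $\Theta$.

Comparing $\theta^{(j+1)}$ with $\theta^*$ in the strongly convex objective now gives

$$(1+2c)\,h(\theta^{(j+1)})^2\le h(\theta^{(j)})^2+Cs^2.$$

Hence $h(\hat\theta)\le Cs$. The error $f$ of the reward used in any round, which is $r_{\hat\theta}$ or $0$, satisfies $\mathbb Ef^4\le Cs^4+Cn^{-5}$ and $\mathbb Ee^{6\eta|f|}\le C$. Apply Lemma 12(c). ∎

### A.4 Proof of Theorem 8

Let $\Pi$ be the orthogonal projection onto the direction space of the ball. In orthonormal coordinates about its center, draw the coordinates of $\theta^*$ independently with density $b^{-1}\cos^2(\pi t/(2b))$ on $[-b,b]$, where $b=R_0/\sqrt m$. The score $g_0$ of this prior satisfies $\mathbb E\|g_0\|^2=\pi^2m^2/R_0^2$.

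Let $G$ be the prior average of $G_T$, which we may assume finite. Put $S=\Pi(\bar z-\mu(\theta^*))$ and $\bar S=\mathbb E[S\mid\theta^*,\mathcal D]$.

**Step 1. Accuracy bounds the moments of $S$.** Under $Q_{\theta^*}$, the vector $S$ is centered and $C/\sqrt T$-sub-Gaussian, by Lemma 12(a). Apply (F1) and (F2) first to linear functions of $S$, and then to $cT\|S\|^2$. With (1), this gives

$$\mathbb E\|\bar S\|^2\le C\eta G,\qquad\mathbb E\|S\|^2\le C(\eta G+m/T).\tag{9}$$

**Step 2. A correlation identity.** Let $U$ denote the data without labels, and let $p_\theta(y|U)$ be the label likelihood. The vector $\mathbb E[\bar z\mid U,y]$ does not depend on $\theta^*$. For fixed $U$, integrate the field

$$\theta\mapsto\sum_yp_\theta(y|U)\,\Pi\big(\mathbb E[\bar z\mid U,y]-\mu(\theta)\big)$$

by parts against the prior, which vanishes on the boundary. Since $\nabla\mu=\eta H$, with $H$ as in Lemma 12(a),

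$$\mathbb E\Big\langle\bar S,\ g_0+\sum_{i=1}^ng_i\Big\rangle=\eta\,\mathbb E\,\mathrm{tr}(\Pi H(\theta^*))\ge c\eta m.\tag{10}$$

We have $\mathbb E\|\Pi\sum_{i\ge1}g_i\|^2\le Cnm$. By (9) and Cauchy–Schwarz, $c\eta m\le C\sqrt{\eta G}\,(m/R_0+\sqrt{nm})$. This proves the first claim.

**Step 3. Privacy bounds the correlation.** Let $P_+,P_-$ be the transcript laws for two datasets that differ only in $y_i$, with densities $p_+,p_-$. We claim that

$$\int(\sqrt{p_+}-\sqrt{p_-})^2\le\rho.$$

Under zCDP, the left side is at most $\mathrm{KL}(P_+\|P_-)\le\rho$. Under $(\varepsilon,\delta)$-DP, on $\{p_+\ge p_-\}$ the integrand is at most $2(p_+-e^\varepsilon p_-)_++2(e^{\varepsilon/2}-1)^2p_-$. Adding the symmetric bound gives at most $4\delta+\varepsilon^2$.

Condition on $\theta^*$, $U$ and the other labels, and put $Y=\langle S,u_i\rangle$. By Cauchy–Schwarz, the conditional mean of $\langle S,g_i\rangle$ is

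$$\begin{aligned}p_i(1-p_i)(\mathbb E_+Y-\mathbb E_-Y)&\le p_i(1-p_i)\sqrt{2\rho\,(\mathbb E_+Y^2+\mathbb E_-Y^2)}\\&\le\sqrt{\rho\,\big(p_i\mathbb E_+Y^2+(1-p_i)\mathbb E_-Y^2\big)}.\end{aligned}$$

Average over the other labels and sum over $i$. With $\Gamma=\sum_i\Pi u_iu_i^\top\Pi$,

$$\mathbb E\Big[\Big\langle S,\sum_{i\ge1}g_i\Big\rangle\,\Big|\,\theta^*,U\Big]\le\sqrt{\rho\,n\,\|\Gamma\|\,\mathbb E[\|S\|^2\mid\theta^*,U]}.$$

By (F3), $\mathbb E\|\Gamma\|\le Cn$. So the unconditional mean is at most $Cn(\rho\,\mathbb E\|S\|^2)^{1/2}$.

**Step 4. Conclusion.** Inserting this bound and (9) in (10),

$$c\eta m\le C\big(m/R_0+n\sqrt\rho\big)\sqrt{\eta G}+Cn\sqrt{\rho m/T}.$$

For $T\ge Cn^2\rho/(\eta^2m)$, the last term is at most half the left side. Then $G\ge c\eta\min\{R_0^2,m^2/(n^2\rho)\}$. Combining this with the first claim completes the proof. ∎

### A.5 Proof of Proposition 10

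Run the service on $T$ prompts from $d_0$. Let $\Psi(\theta)=\eta^{-1}\mathbb E_x\log Z_{r_\theta}(x)$, and let $\hat\theta$ minimize $\Psi(\theta)-\langle\theta,\bar z\rangle$ over $\mathcal N$. This is post-processing, so it is $\rho$-zCDP.

We have $\nabla\Psi=\mu$ and $\nabla^2\Psi=\eta H$. Comparing $\hat\theta$ with $\theta_0$ and using Lemma 12(a),

$$c\eta\,h(\hat\theta)^2\le C\eta s^2+\Xi\,(h(\hat\theta)+s),\qquad\Xi=\max_{\theta\in\mathcal N}\frac{|\langle\bar z-\mu(\theta^*),\theta-\theta_0\rangle|}{\|\theta-\theta_0\|}.$$

Hence $h(\hat\theta)^2\le C(s^2+\Xi^2/\eta^2)$. Under $Q_{\theta^*}$ we have $\mathbb Ee^{cT\Xi^2}\le2|\mathcal N|$. So (F1) and (1) give $\mathbb E\,\Xi^2\le C(\eta G_T+d\Lambda/T)$. Lemma 12(c) finishes the proof. ∎

### A.6 Proof of Theorem 11

Under $\pi_\theta$ the feature has law $N(\eta\theta,I)$. Thus $\bar z\sim N(\eta\theta,I/T)$ under $Q_\theta$.

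**Step 1. Upper bound.** By rotational symmetry, $\mathbb E[y_iu_i/\|u_i\|]=\beta\theta^*$, where

$$\beta=R^{-2}\,\mathbb E\big[W(2\sigma(W)-1)/\|u_i\|\big],\qquad W=\langle\theta^*,u_i\rangle\sim N(0,2R^2).$$

As $d\to\infty$, $\sqrt{2d}/\|u_i\|\to1$ in $L^2$. Stein's lemma then gives $\sqrt{2d}\,\beta\to4\kappa$.

The estimator $\hat\theta=(n\beta)^{-1}\sum_iy_iu_i/\|u_i\|$ is unbiased. It has Euclidean sensitivity at most $2/(n\beta)$, and $\mathbb Eh(\hat\theta)^2\le1/(n\beta^2)=O(d/n)$.

Put $\tau'=2\eta^2T/(n^2\beta^2\rho)=(1+o(1))T/T_c$. For $\alpha\in[0,1]$, let $v=\max\{1,\alpha^2\tau'\}$. Draw

$$\tilde\theta\sim N\Big(\alpha\hat\theta,\ \frac{v-1}{\eta^2T}I\Big),$$

keep it secret, and serve from $\pi_{\tilde\theta}$.

The features of the $T$ responses can be drawn in advance, because their law does not depend on the prompts. Given $\mathcal D$, their mean is $\bar z\sim N(\eta\alpha\hat\theta,vI/T)$. The transcript is generated from $\bar z$ by a data-independent rule, which is the same as under $Q_{\theta^*}$. So both the privacy loss and the divergence in (1) are those of $\bar z$.

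The zCDP parameter is at most

$$\frac{T}{2v}\Big(\frac{2\eta\alpha}{n\beta}\Big)^2=\frac{\rho\,\alpha^2\tau'}{v}\le\rho.$$

The formula for the KL divergence between Gaussians gives

$$G_T=\frac\eta2\,\mathbb E\|\alpha\hat\theta-\theta^*\|^2+\frac d{2\eta T}\,\psi(\alpha^2\tau').$$

The first term is $\eta R^2(1-\alpha)^2/2+O(\eta d/n)$. Minimizing over $\alpha$ proves the upper bound.

**Step 2. Reduction to two moments.** Take any $\rho$-zCDP service. Draw $\theta^*$ uniformly from the sphere, and let $G<\infty$ be the average gap. Let $M_{\mathcal D}$ and $V_{\mathcal D}$ be the mean and covariance of $\bar z$ given $\mathcal D$. Put

$$V=\mathbb E\,\mathrm{tr}\,V_{\mathcal D},\qquad\alpha=\mathbb E\langle M_{\mathcal D},\theta^*\rangle/(\eta R^2).$$

Among laws with a given mean and covariance, the Gaussian has the largest entropy. Data processing therefore gives

$$\mathrm{KL}(P_{\mathcal D}\|Q_{\theta^*})\ge\frac T2\|M_{\mathcal D}-\eta\theta^*\|^2+\frac12\,\mathrm{tr}\,\psi(TV_{\mathcal D}).$$

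Project the first term onto $\theta^*/R$. Since $\psi$ is convex, Jensen's inequality and (1) yield

$$G\ge\frac{\eta R^2}2(1-\alpha)^2+\frac d{2\eta T}\,\psi(TV/d).\tag{11}$$

**Step 3. Privacy forces variance.** Let $v_i$ be the component of $u_i$ orthogonal to $\theta^*$, and let $k_i=p_i(1-p_i)$. Linear functions are eigenfunctions of the spherical Laplacian, with eigenvalue $-(d-1)/R^2$. Integrating the label likelihood by parts on the sphere gives

$$(d-1)\eta\alpha=\sum_i\mathbb E\big[(\mathbf 1\{y_i=1\}-p_i)\langle M_{\mathcal D},v_i\rangle\big]=\sum_i\mathbb E\big[k_i\langle M_{i,+}-M_{i,-},v_i\rangle\big].$$

Here $M_{i,\pm}$ is $M_{\mathcal D}$ with $y_i$ set to $\pm1$. One of these two datasets is $\mathcal D$. Their transcript laws have $\chi^2$-divergence at most $e^{2\rho}-1$ in both directions, since $D_2\le2\rho$. Hence

$$|\langle M_{i,+}-M_{i,-},v_i\rangle|\le\sqrt{(e^{2\rho}-1)\,v_i^\top V_{\mathcal D}v_i}.$$

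Put $\bar k=\sum_ik_i$ and $\Gamma=\sum_ik_iv_iv_i^\top$. Cauchy–Schwarz, first over $i$ and then over the expectation, gives

$$(d-1)^2\eta^2\alpha^2\le(e^{2\rho}-1)\,\mathbb E\big[\bar k\,\|\Gamma\|\big]\,V.$$

Given $\theta^*$ and the $k_i$, the $v_i$ are independent $N(0,2I)$ vectors in the orthogonal complement of $\theta^*$. By (F5), the conditional mean of $\|\Gamma\|$ is at most $2(\sqrt{\bar k}+\sqrt d)^2$. Since $\bar k/n\to\kappa$ in $L^2$ and $d/n\to0$, we get $\mathbb E[\bar k\|\Gamma\|]\le(2+o(1))\kappa^2n^2$.

As $\rho\to0$, it follows that $V\ge(1-o(1))\alpha^2d/T_c$, uniformly over services. Insert this in (11). Moving $\alpha$ to the nearest point of $[0,1]$ increases neither term. This proves the lower bound.

**Step 4. The limit.** The normalizer in the theorem equals $d/(2\eta T_c)$. It dominates $\eta d/n$ because $n\ll d/\rho$.

Let $\tau_n=(1+o(1))T/T_c$, and note that $\Phi(\tau)=\psi(\tau)/\tau$. Divided by the normalizer, the objective defining $\mathsf G(\tau_n)$ is

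$$\frac{4\kappa^2R^2n^2\rho}{d^2}(1-\alpha)^2+(1+o(1))\,\alpha^2\,\Phi(\alpha^2\tau_n).$$

The first coefficient tends to infinity and $0\le\Phi\le1$, so the minimizer tends to $1$. Continuity of $\Phi$ on $[0,\infty]$ completes the proof. ∎

## B Supporting Lemmas

We use the following standard facts, with absolute constants. For (F2), (F3) and (F5), see Vershynin (2018).

**(F1) Donsker–Varadhan.** $\mathbb E_Pf\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^f$.

**(F2) Sub-Gaussian vectors.** A sum of $k$ independent centered $\nu$-sub-Gaussian vectors is $C\nu\sqrt k$-sub-Gaussian. A centered $\nu$-sub-Gaussian $X\in\mathbb R^m$ satisfies $\mathbb Ee^{\langle v,X\rangle}\le e^{C\nu^2\|v\|^2}$. By a $1/2$-net of the sphere, it also satisfies $\mathbb Ee^{\|X\|^2/(4\nu^2)}\le2\cdot5^m$.

**(F3) Sums of matrices.** Let $\Sigma_1,\dots,\Sigma_k$ be independent positive semidefinite $m\times m$ matrices with $\mathbb E\exp(v^\top\Sigma_iv/\nu^2)\le2$ for all unit $v$. By a $1/4$-net of the sphere, $\|\sum_i\Sigma_i\|\le C\nu^2(k+m+t)$ with probability at least $1-e^{-t}$.

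**(F4) Talagrand's comparison inequality** (Liaw et al., 2017, Theorem 4.1). Let $X$ be $\nu$-sub-Gaussian. Let $\mathcal K\ni0$ be bounded, with Gaussian width $W=\mathbb E\sup_{v\in\mathcal K}\langle Z,v\rangle$. With probability at least $1-e^{-t}$,
$$\sup_{v\in\mathcal K}\langle X,v\rangle\le C\nu\Big(W+\sqrt t\,\sup_{v\in\mathcal K}\|v\|\Big).$$

**(F5) Chevet–Gordon.** If $Z$ is a standard Gaussian matrix with $m$ columns and $A$ is a fixed matrix, then $\mathbb E\|AZ\|\le\|A\|_F+\sqrt m\,\|A\|$. By the Gaussian Poincaré inequality, $\mathrm{Var}\|AZ\|\le\|A\|^2$.

**Lemma 12.** *Suppose Assumptions 1–2 hold and $\|\theta\|\le R$.*

*(a) Under $d_0\otimes\pi_\theta$, the feature is $C$-sub-Gaussian. The matrix $H(\theta)=\mathbb E_x\mathrm{Cov}_{\pi_\theta(\cdot|x)}(\phi)$ satisfies $cI\preceq H(\theta)\preceq CI$.*

*(b) $cI\preceq\mathbb E[\sigma'(\langle\theta,u_i\rangle)u_iu_i^\top]\preceq CI$.*

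*(c) Let $\hat r$ be a random reward, and put $f=(\hat r-r_{\theta^*})(x,a)$ for an independent $(x,a)\sim d_0\otimes\pi_0$. Then*
$$\mathbb E\,\Delta_\eta(\pi_{\hat r})\le C\eta\,(\mathbb Ef^4)^{1/2}\,(\mathbb Ee^{6\eta|f|})^{1/3}.$$
*In particular, $\Delta_\eta(\pi_\theta)\le C\eta\|\theta-\theta^*\|^2$.*

*Proof.* (a) The features are centered, so $Z_{r_\theta}\ge1$ by Jensen's inequality. The density $\varrho=\pi_\theta/\pi_0$ therefore satisfies $\varrho\le e^{\eta r_\theta}$, and $1/\varrho=Z_{r_\theta}e^{-\eta r_\theta}$. By Assumption 2, both have bounded moments of every fixed order under $d_0\otimes\pi_0$. Cauchy–Schwarz gives the sub-Gaussian claim and hence the upper bound on $H$.

For the lower bound, draw two responses to the same prompt from $\pi_0$, with densities $\varrho,\varrho'$ and feature difference $u$. For unit $v$ we have $v^\top Hv=\frac12\mathbb E[\varrho\varrho'\langle v,u\rangle^2]$. Therefore

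$$4\le(\mathbb E\langle v,u\rangle^2)^2\le\mathbb E[\varrho\varrho'\langle v,u\rangle^2]\ \mathbb E\Big[\frac{\langle v,u\rangle^2}{\varrho\varrho'}\Big]\le C\,v^\top Hv.$$

(b) Repeat this argument with the weight $\sigma'(\langle\theta,u\rangle)$, using $e^{-|t|}/4\le\sigma'(t)\le1/4$.

(c) Fix $\hat r$ and $x$. Put $Y=e^{\eta f}$ and $\bar Y=\mathbb E_{\pi_{\theta^*}}Y=Z_{\hat r}/Z_{r_{\theta^*}}$. We have $\bar Y\log\bar Y\ge\bar Y-1$, and $te^t-e^t+1\le t^2e^{|t|}/2$ for all $t$. Hence

$$\mathrm{KL}(\pi_{\hat r}\|\pi_{\theta^*})=\frac{\mathbb E_{\pi_{\theta^*}}[Y\log Y]-\bar Y\log\bar Y}{\bar Y}\le\frac{\eta^2}{2Z_{\hat r}}\,\mathbb E_{\pi_0}\big[f^2e^{\eta|f|}e^{\eta r_{\theta^*}}\big].$$

By Jensen's inequality, $1/Z_{\hat r}\le e^{-\eta\mathbb E_{\pi_0}f}\le\mathbb E_{\pi_0}e^{\eta|f|}$. Average over $x$ and $\hat r$, and apply Hölder's inequality with exponents $2,6,6,6$. Since $\mathbb Ee^{6\eta r_{\theta^*}}\le C$, the first claim follows. For $\hat r=r_\theta$, the error $f$ is $K\|\theta-\theta^*\|$-sub-Gaussian, which gives the second. ∎
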